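# A Short Proof of the Statistical Limit of Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

Da, Nagel, and Xiu bound the utility and Sharpe ratio of arbitrageurs who must estimate alphas, and show that one empirical Bayes portfolio attains the bounds uniformly over priors. We give a short, self-contained proof of both statements, for the same portfolio. Its center is a deterministic stability inequality that handles latent factors, estimated volatilities, and isotonic regression together. The argument needs no separation of strong from weak signals and no lower bound on any density. It also removes two hypotheses of the original theorem: symmetry of the prior and an upper bound on the sample length.

**Keywords:** Statistical Arbitrage, Feasible Sharpe Ratio, Empirical Bayes, Tweedie's Formula, Isotonic Regression, Stein's Identity

## 1 Introduction

In the arbitrage pricing theory of Ross (1976), pricing errors stay small because investors would otherwise trade against them. Investors who observe only a short history of many noisy returns cannot do so in full. How much can they earn, and can they earn it without knowing how the pricing errors are distributed?

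Da, Nagel, and Xiu (2024), henceforth DNX, answer both questions.[1] Their Theorem 1 shows that, asymptotically, no feasible factor-neutral strategy beats a benchmark built from posterior mean alphas. Their Theorem 3 shows that a portfolio computed from returns and factor loadings alone matches this benchmark under every admissible prior. Together the two results identify the statistical limit of arbitrage. Nearly all the difficulty lies in the second.

[1] Our references to DNX follow the numbering of their revised manuscript and its online appendix.

The portfolio applies Tweedie's formula to a kernel density estimate and then runs an isotonic regression. Three features complicate its analysis. The t-statistics that enter the kernel are dependent, because factors and volatilities are estimated. Tweedie's formula divides by a density that can be very small. Finally, the error must be small relative to the posterior means, which can be far smaller than the alphas themselves.

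DNX meet these difficulties in six steps supported by four lemmas, and theirs is the only proof of the theorem known to us. They analyze large and small signals separately, discard regions of low density, and compare several densities and their derivatives pointwise. The sampling error is controlled by a variant of Lemma 3 of Brown and Greenshtein (2009), obtained by inspecting the proof of that lemma. The isotonic regression then requires a second perturbation analysis, this time of the true posterior mean.

We instead regard the kernel step as a map from $\mathbb R^N$ to itself, where $N$ is the number of assets. This map commutes with permutations and is globally Lipschitz, with a constant of order $h^{-2}\log N$ at bandwidth $h$. A sorting argument then reduces the whole algorithm to the kernel step applied to independent observations. In that reduced problem, one algebraic identity bounds the sampling error and one integration by parts bounds the smoothing bias. Neither bound restricts the shape of the prior. Beyond these arguments, we use only textbook facts.

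We retain several parts of the approach of DNX. These are the reduction to estimating posterior means in Euclidean norm, the conditional variance calculations behind their Theorem 1, the truncation behind their Corollary 1, and the error rates for estimated factors and volatilities. The idea of comparing the isotonic fit with an ordered vector of posterior means is also theirs. The kernel rule and its comparison with a smoothed Bayes rule come from Brown and Greenshtein (2009). Everything we need from these two papers is proved below.

Our tools have other antecedents as well. The kernel map is a one-dimensional case of the L2 self-attention of Kim, Papamakarios, and Mnih (2021). They bound its Lipschitz constant by $O(\log N)$ in the maximum norm and by $O(\sqrt N\log N)$ in the Euclidean norm. We remove the factor $\sqrt N$ in our case by a covering argument familiar from kernel regression (Devroye and Wagner, 1980). The logarithmic bound on the score of a Gaussian mixture appears in Jiang and Zhang (2009). Our identity for the sampling error adapts a standard device for self-normalized importance sampling (see Agapiou et al., 2017).

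A related literature seeks sharp rates for empirical Bayes and score estimation, including Wibisono, Wu, and Yang (2024), Chen and Wu (2026), and Liu (2026). Those results concern other estimators and independent observations. Like Jiang and Zhang (2009) and Chen and Wu (2026), we bound the norm of a derivative by the norm of the function. In our case the function is the posterior mean, and the identity of Stein (1981) suffices.

Section 2 states the model and the results, and Section 3 concludes. Appendix A contains the proofs, and Appendix B the three lemmas on which they rest.

## 2 Main Theoretical Results

### 2.1 Factor Model and Assumptions

Excess returns on $N$ assets are observed at dates $t=1,\dots,T$ and satisfy

$$r_t=\alpha+\beta\gamma+\beta v_t+u_t. \tag{1}$$

The loading matrix $\beta$ is $N\times K$ with $K$ fixed, the risk premia $\gamma$ are deterministic, and $v_t$ collects the factor innovations. The idiosyncratic returns $u_t$ have conditional mean zero and covariance $\Sigma_u=D^2$, where $D=\mathrm{diag}(\sigma_1,\dots,\sigma_N)$. Let $\Pi_\beta$ be the orthogonal projection onto the columns of $\beta$, and let $\mathbb M_\beta=\mathbb I-\Pi_\beta$.[2]

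[2] We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Scalar functions act on vectors entrywise. The letter $C$ denotes an absolute constant that may change from line to line. Limits are taken as $N\to\infty$. As in DNX, $a\le_\epsilon b$ means $a\le b+\epsilon(1+|b|)$, and $a=_\epsilon b$ means that this holds in both directions.

**Assumption 1.**

*(a) The triples $(\alpha_i,\sigma_i,(u_{i,t})_t)$ are i.i.d. across $i$. They satisfy $\mathrm E(\alpha_i|\sigma_i)=0$, $\mathrm E\max_i\alpha_i^2=o(1)$, and $\|D\|+\|D^{-1}\|=O_{\mathrm P}(1)$.*

*(b) Given $D$, the objects $\alpha$, $\beta$, $(v_t)_t$, and $(u_t)_t$ are mutually independent.*

**Assumption 2.**

*(a) $u_{i,t}=\sigma_i\varepsilon_{i,t}$, where the $\varepsilon_{i,t}$ are i.i.d. standard normal and independent of $D$.*

*(b) The standardized alpha $s_i=\alpha_i/\sigma_i$ is independent of $\sigma_i$.*

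*(c) $N\,\mathrm E(s_i^2\mathbb 1_{\{|s_i|\ge c_N\}})\to0$ for some sequence $c_N\to0$.*

*(d) $\max_{i,k}|\beta_{ik}|=O_{\mathrm P}(1)$ and $\|(\beta^\intercal\beta)^{-1}\|=O_{\mathrm P}(N^{-1})$.*

All of these conditions are taken from DNX, who state 2(c) in their Corollary 1 and 2(d) in their Theorem 3.

The law $\mathrm P$ of the model may vary with $N$. As in the proofs of DNX, a collection $\mathbb P$ of laws satisfies an assumption if every sequence drawn from it does. To show that an infimum of probabilities over $\mathbb P$ tends to one, it then suffices to argue along an arbitrary sequence, since we can choose for each $N$ a law within $1/N$ of the infimum.

### 2.2 Bounds on Feasible Performance

Let $\mathcal G$ be generated by $\beta$, $D$, and $(r_t,v_t)_{t\le T}$. Let $\mathcal W$ consist of the $\mathcal G$-measurable portfolios $w$ with $w^\intercal\beta=0$. For a fixed risk aversion $\kappa>0$, such a portfolio has utility and Sharpe ratio

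$$U(w)=w^\intercal\alpha-\frac\kappa2\|Dw\|^2,\qquad S(w)=\frac{w^\intercal\alpha}{\|Dw\|},$$

with the convention $0/0=0$. The benchmark is given by

$$\psi=D^{-1}\mathrm E(\alpha|\mathcal G),\qquad S(\mathcal G)=\|\psi\|,\qquad \widetilde w=\kappa^{-1}\mathbb M_\beta D^{-1}\psi .$$

**Theorem 1** (DNX, Theorem 1). *Let $\mathbb P$ satisfy Assumption 1. For every $w\in\mathcal W$ and every fixed $\epsilon>0$,*

$$\inf_{\mathrm P\in\mathbb P}\mathrm P\Big(U(w)\le_\epsilon U(\widetilde w)=_\epsilon \frac{S(\mathcal G)^2}{2\kappa}\Big)\to1,\qquad \inf_{\mathrm P\in\mathbb P}\mathrm P\Big(S(w)\le_\epsilon S(\widetilde w)=_\epsilon S(\mathcal G)\Big)\to1 .$$

The benchmark depends on the prior, the volatilities, and the factors, none of which the arbitrageur observes. The remaining task is to match it using only returns and loadings.

### 2.3 The Empirical Bayes Portfolio and Its Stability

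**Algorithm 1** (DNX). *The inputs are $r_1,\dots,r_T$, $\beta$, and a bandwidth $h$.*

*S1. Let $\widehat\alpha_i$ and $\widehat\sigma_i^2$ be the sample mean and sample variance (with divisor $T$) of $(\mathbb M_\beta r_t)_i$. Put $\widehat s_i=\widehat\alpha_i/\widehat\sigma_i$ and $\widehat D=\mathrm{diag}(\widehat\sigma_i)$.*

*S2. Form the kernel density estimate $\widehat p(y)\propto\sum_j\exp\big(-T(\widehat s_j-y)^2/(2h^2)\big)$.*

*S3. Put $\breve\psi_i=\widehat s_i+T^{-1}(1+h^2)\,\widehat p\,'(\widehat s_i)/\widehat p(\widehat s_i)$. Let $\widehat\psi$ be the point closest to $\breve\psi$ in the cone*

$$\mathcal C=\{y\in\mathbb R^N:\ y_i\le y_j\text{ whenever }\widehat s_i\le\widehat s_j\}.$$

*S4. Return $\widehat w^{\mathrm{OPT}}=\kappa^{-1}\mathbb M_\beta\widehat D^{-1}\widehat\psi$.*

We work on the scale of the t-statistics $\widehat z=\sqrt T\,\widehat s$. With $g(y)=e^{-y^2/2}$ and $\nu=1+h^2$, define maps $a,F:\mathbb R^N\to\mathbb R^N$ by

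$$a_i(x)=\frac{\sum_j(x_j-x_i)\,g(x_j-x_i)}{\sum_j g(x_j-x_i)},\qquad F(x)=x+\frac{\nu}{h}\,a(x/h). \tag{2}$$

Differentiating $\widehat p$ gives $\sqrt T\,\breve\psi=F(\widehat z)$. Hence $\sqrt T\,\widehat\psi$ is the point of $\mathcal C$ closest to $F(\widehat z)$.

**Proposition 1.** *Let $N\ge2$ and $0<h\le1$. For every $z\in\mathbb R^N$ and every nondecreasing function $m$,*

$$\big\|\sqrt T\,\widehat\psi-m(z)\big\|\le2\,\|F(z)-m(z)\|+C\,\frac{\log N}{h^2}\,\|\widehat z-z\|. \tag{3}$$

We will take $z$ to be the t-statistics computed with known factors and volatilities, and $m$ to be the Bayes rule. The first term in (3) then involves only i.i.d. observations and no isotonic regression. Because the inequality is deterministic, the dependence among the entries of $\widehat z$ plays no role.

### 2.4 Uniform Optimality

Write $S^{\mathrm{OPT}}=(N\,\mathrm E\psi_1^2)^{1/2}$.

**Theorem 2.** *Let $\mathbb P$ satisfy Assumptions 1 and 2. Suppose that $T\gtrsim N^d$ for a fixed $d>1/2$, that $h^2\log N\to0$, and that $h^{-1}=N^{o(1)}$. Then, for every fixed $\epsilon>0$,*

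$$\inf_{\mathrm P\in\mathbb P}\mathrm P\Big(U(\widehat w^{\mathrm{OPT}})=_\epsilon U(\widetilde w)\Big)\to1,\qquad\inf_{\mathrm P\in\mathbb P}\mathrm P\Big(S(\widehat w^{\mathrm{OPT}})=_\epsilon S(\widetilde w)\Big)\to1 .$$

*The feasible portfolio $\widehat w^{\mathrm{OPT}}$ is therefore uniformly optimal: $\inf_{\mathrm P\in\mathbb P}\mathrm P\big(U(w)\le_\epsilon U(\widehat w^{\mathrm{OPT}})\big)\to1$ for every $w\in\mathcal W$. Moreover, $S(\mathcal G)=S^{\mathrm{OPT}}+o_{\mathrm P}(1)$.*

Theorem 3 of DNX is the special case in which $s_i$ is symmetric, $T\lesssim N^{d'}$ for some $d'<1$, and $h$ is of order $1/\log N$.[3] The proof also gives a rate. For every fixed $0<c<\min\{d-1/2,\,1/8\}$,

$$\|\widehat\psi-\psi\|=O_{\mathrm P}\Big(N^{-c}\big(1+S^{\mathrm{OPT}}\big)+h^2\log N\cdot S^{\mathrm{OPT}}\Big). \tag{4}$$

[3] DNX denote the bandwidth by $k_N$; see their Algorithm 1 and footnote 36 for its order. Some lower bound on $h$ is needed. As $h\to0$ in a fixed sample, the algorithm returns the plug-in portfolio, which DNX show can be suboptimal.

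## 3 Conclusion

The optimality of the DNX portfolio follows from three properties of the Gaussian kernel rule. It is stable under arbitrary perturbations of its input. Its total squared sampling error on an interval is bounded in terms of the length of the interval, whatever the prior. Its bias is small relative to the Bayes rule itself. None of these properties depends on whether alphas are strong or weak, common or rare, so one argument covers all regimes, including skewed priors and long samples.

## References

Agapiou, S., O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart (2017). Importance sampling: Intrinsic dimension and computational cost. *Statistical Science 32*(3), 405–431.

Brown, L. D. and E. Greenshtein (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Annals of Statistics 37*(4), 1685–1704.

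Chen, J. and Y. Wu (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Da, R., S. Nagel, and D. Xiu (2024). The statistical limit of arbitrage. NBER Working Paper 33070, and revised manuscript with online appendix.

Devroye, L. P. and T. J. Wagner (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Annals of Statistics 8*(2), 231–239.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics 37*(4), 1647–1684.

Kim, H., G. Papamakarios, and A. Mnih (2021). The Lipschitz constant of self-attention. *International Conference on Machine Learning*. arXiv:2006.04710.

Liu, J. (2026). Sharp minimax rates for estimating Gaussian mixture scores under tail constraints. arXiv:2612.20249.

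Ross, S. A. (1976). The arbitrage theory of capital asset pricing. *Journal of Economic Theory 13*(3), 341–360.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics 9*(6), 1135–1151.

Wibisono, A., Y. Wu, and K. Y. Yang (2024). Optimal score estimation via empirical Bayes smoothing. arXiv:2402.07747.

## Appendix A Mathematical Proofs

We argue along an arbitrary sequence of laws in $\mathbb P$. We repeatedly use the conditional Markov inequality: if a conditional second moment of $X$ is $o_{\mathrm P}(1)$, then $X=o_{\mathrm P}(1)$, and likewise for $O_{\mathrm P}$. Also, if the entries of a vector $y$ are independent and centered given $(\beta,D)$, then $\mathrm{tr}\,\Pi_\beta\le K$ implies

$$\mathrm E\big(\|\Pi_\beta y\|^2\,\big|\,\beta,D\big)\le K\max_i\mathrm E(y_i^2\,|\,\beta,D). \tag{A.1}$$

### A.1 Proof of Theorem 1

*Step 1 (conditional independence).* Put $Y_i=(\sigma_i,(\alpha_i+u_{i,t})_{t\le T})$. By (1), $\mathcal G$ is generated by $Y_1,\dots,Y_N$, $\beta$, and the factors. By Assumption 1, the $\alpha_i$ are therefore independent given $\mathcal G$, with $\mathrm E(\alpha_i|\mathcal G)=\mathrm E(\alpha_i|Y_i)$. These posterior means are in turn independent and centered given $(\beta,D)$. For $y=D^{-1}\psi$, the right side of (A.1) is at most $K\|D^{-1}\|^4\,\mathrm E(\max_i\alpha_i^2|\beta,D)=o_{\mathrm P}(1)$. Thus

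$$\|\Pi_\beta D^{-1}\psi\|=o_{\mathrm P}(1). \tag{A.2}$$

*Step 2 (upper bounds).* For $w\in\mathcal W$, put $x=\kappa Dw$ and $\eta=w^\intercal(\alpha-\mathrm E(\alpha|\mathcal G))/\|Dw\|$. Then

$$S(w)=\frac{x^\intercal\psi}{\|x\|}+\eta,\qquad \kappa U(w)=\|x\|S(w)-\frac{\|x\|^2}2\le\frac{S(w)^2}2. \tag{A.3}$$

By Step 1, $\mathrm E(\eta^2|\mathcal G)\le\|D^{-1}\|^2\,\mathrm E(\max_i\alpha_i^2|\mathcal G)=o_{\mathrm P}(1)$, so $\eta=o_{\mathrm P}(1)$. The Cauchy–Schwarz inequality now gives

$$|S(w)|\le\|\psi\|+o_{\mathrm P}(1),\qquad U(w)\le\frac{\|\psi\|^2}{2\kappa}+o_{\mathrm P}(1+\|\psi\|). \tag{A.4}$$

*Step 3 (attainment).* Let $w=\kappa^{-1}\mathbb M_\beta y$, where $y$ is $\mathcal G$-measurable and

$$\|y-D^{-1}\psi\|=o_{\mathrm P}(1+\|\psi\|). \tag{A.5}$$

By (A.2), the vector $x-\psi=D\mathbb M_\beta(y-D^{-1}\psi)-D\Pi_\beta D^{-1}\psi$ has norm $o_{\mathrm P}(1+\|\psi\|)$. Both $\|\psi\|$ and $x^\intercal\psi/\|x\|$ lie within $\|x-\psi\|$ of $\|x\|$. Hence (A.3) yields

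$$S(w)=\|\psi\|+o_{\mathrm P}(1+\|\psi\|),\qquad U(w)=\frac{\|\psi\|^2}{2\kappa}+o_{\mathrm P}(1+\|\psi\|^2). \tag{A.6}$$

The choice $y=D^{-1}\psi$ shows that $\widetilde w$ satisfies (A.6). Together with (A.4), this proves the theorem. ∎

### A.2 Proof of Proposition 1

By Lemma B1 and (2), $F$ is Lipschitz with constant $\Lambda=Ch^{-2}\log N$. Put

$$\Delta=\|F(z)-m(z)\|+\Lambda\|\widehat z-z\|,$$

so that $\|F(\widehat z)-m(z)\|\le\Delta$.

Let $z^*$ be a permutation of $z$ whose entries are in the same order as those of $\widehat z$. The rearrangement inequality gives $\widehat z^\intercal z^*\ge\widehat z^\intercal z$, that is, $\|\widehat z-z^*\|\le\|\widehat z-z\|$. Since $F$ commutes with permutations, $\|F(z^*)-m(z^*)\|=\|F(z)-m(z)\|$. Therefore $\|F(\widehat z)-m(z^*)\|\le\Delta$ as well.

If $\widehat z$ has no ties, then $m(z^*)\in\mathcal C$, because $m$ is nondecreasing. Otherwise, average $m(z^*)$ within each group of ties. This is an orthogonal projection that fixes $F(\widehat z)$ and sends $m(z^*)$ into $\mathcal C$. In either case $\mathcal C$ contains a point within $\Delta$ of $F(\widehat z)$. The closest point $\sqrt T\,\widehat\psi$ is thus within $\Delta$ of $F(\widehat z)$, and within $2\Delta$ of $m(z)$. ∎

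### A.3 Proof of Theorem 2

We bound the two terms in (3) and then verify (A.5). Abbreviate $Q=S^{\mathrm{OPT}}$.

*Step 1 (the normal means model).* With bars denoting time averages, put

$$z=\sqrt T\,D^{-1}(\alpha+\bar u)=\theta+\xi,\qquad\theta=\sqrt T\,s,\qquad\xi=\sqrt T\,\bar\varepsilon .$$

By Assumptions 1 and 2(a)–(b), $s$, $\varepsilon$, and $(\beta,D)$ are mutually independent. The $\theta_i$ are i.i.d. and centered, and the $\xi_i$ are i.i.d. standard normal.

Let $m(x)=\mathrm E(\theta_1|z_1=x)$, which is nondecreasing by (B.2). Sufficiency of the normal sample mean gives $\sqrt T\,\psi=m(z)$, so $N\,\mathrm E\,m(z_1)^2=TQ^2$. Since $\mathrm E(\theta_1-m(z_1))^2\le\mathrm E(\theta_1-z_1)^2=1$, we have

$$\mathrm E\|z\|^2=N(1+\mathrm E\theta_1^2)\le2N+TQ^2. \tag{A.7}$$

*Step 2 (the first term).* By Assumption 2(c),

$$\mathrm P\big(\max_i|z_i|>2\sqrt T\big)\le N\,\mathrm P(|s_1|>1)+2Ne^{-T/2}\to0 .$$

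Lemma B2 with $R=2\sqrt T$ and Lemma B3 therefore give

$$T^{-1/2}\|F(z)-m(z)\|=O_{\mathrm P}\Big(T^{-1/4}h^{-3/2}\sqrt{\log N}+h^2\log N\cdot Q\Big). \tag{A.8}$$

*Step 3 (the second term).* Let $\iota_i$ be the $i$th unit vector. Given $(\beta,D)$, the variables $(\mathbb M_\beta u_t)_i$ are i.i.d. normal over $t$, with standard deviation $\tau_i=\|D\mathbb M_\beta\iota_i\|$. Hence $T\widehat\sigma_i^2$ is conditionally distributed as $\tau_i^2\chi^2_{T-1}$. By Assumption 2(d),

$$\max_i|\tau_i-\sigma_i|\le\|D\|\max_i(\Pi_\beta)_{ii}^{1/2}=O_{\mathrm P}(N^{-1/2}).$$

The standard inequality $\mathrm P(|\chi_n^2/n-1|>y)\le2e^{-ny^2/8}$, valid for $0<y<1$, and a union bound now give

$$\|\widehat D^{-1}D-\mathbb I\|=O_{\mathrm P}(\delta),\qquad\delta=\sqrt{(\log N)/T}+N^{-1/2}. \tag{A.9}$$

Since $\widehat z=\widehat D^{-1}\mathbb M_\beta Dz$, we have

$$\widehat z-z=(\widehat D^{-1}D-\mathbb I)z-\widehat D^{-1}\Pi_\beta Dz .$$

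By (A.1), $\|\Pi_\beta Dz\|^2=O_{\mathrm P}(N^{-1}\mathrm E\|z\|^2)$. Combining this with (A.7) and (A.9),

$$T^{-1/2}\|\widehat z-z\|=O_{\mathrm P}\Big(\delta\sqrt{N/T}+\delta Q\Big)=O_{\mathrm P}\Big(\frac{\sqrt{N\log N}}{T}+\frac1{\sqrt T}+\delta Q\Big). \tag{A.10}$$

Insert (A.8) and (A.10) into (3). As $T\gtrsim N^d$ and $h^{-1}=N^{o(1)}$, we obtain (4). In particular, $\|\widehat\psi-\psi\|=o_{\mathrm P}(1+Q)$.

*Step 4 (conclusion).* We first show that $\|\psi\|=Q+o_{\mathrm P}(1)$. Put $\psi_i^\circ=\mathrm E(s_i\mathbb 1_{\{|s_i|<c_N\}}|z_i)$ and $q=(\mathrm E\|\psi^\circ\|^2)^{1/2}$. Jensen's inequality and Assumption 2(c) give $\mathrm E\|\psi-\psi^\circ\|^2\to0$, so $q=Q+o(1)$. The $\psi_i^\circ$ are independent and bounded by $c_N$, so

$$q^2\,\mathrm E(\|\psi^\circ\|-q)^2\le\mathrm E(\|\psi^\circ\|^2-q^2)^2\le N\,\mathrm E(\psi_1^\circ)^4\le c_N^2q^2 .$$

Thus $\mathrm E(\|\psi^\circ\|-q)^2\le c_N^2$, which also holds trivially if $q=0$. This proves $\|\psi\|=Q+o_{\mathrm P}(1)$.

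It follows that $\|\widehat\psi-\psi\|=o_{\mathrm P}(1+\|\psi\|)$. By (A.9), the vector $y=\widehat D^{-1}\widehat\psi$ then satisfies (A.5). So both $\widehat w^{\mathrm{OPT}}$ and $\widetilde w$ satisfy (A.6), while every $w\in\mathcal W$ satisfies (A.4). This proves the theorem. ∎

## Appendix B Lemmas Supporting Appendix A

Throughout, $N\ge2$ and $0<h\le1$. For any real random variable $X$,

$$\Big(\frac{\mathrm E\,Xg(X)}{\mathrm E\,g(X)}\Big)^2\le2\log\frac1{\mathrm E\,g(X)}. \tag{B.1}$$

This is Jensen's inequality for the convex function $1/g$, under the law of $X$ reweighted by $g(X)/\mathrm E\,g(X)$.

**Lemma B1** (Stability). *The map $a$ in (2) satisfies $a_i(x)^2\le2\log N$ and $\|a(x)-a(x')\|\le C\log N\,\|x-x'\|$ for all $x,x'\in\mathbb R^N$.*

*Proof.* Write $d_{ij}=x_j-x_i$ and $p_{ij}=g(d_{ij})/\sum_k g(d_{ik})$. The denominator is at least $g(d_{ii})=1$. So (B.1), with $X$ uniform on $d_{i1},\dots,d_{iN}$, gives the first claim.

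The derivative of $a_i=\sum_jp_{ij}d_{ij}$ in a direction $y$ is

$$\sum_jJ_{ij}(y_j-y_i),\qquad J_{ij}=p_{ij}(1-d_{ij}^2+a_id_{ij}).$$

From $p_{ij}\le g(d_{ij})$ we get $d_{ij}^2\le2\log(1/p_{ij})\le2\log N+2/(Np_{ij})$. Hence

$$|J_{ij}|\le p_{ij}(1+a_i^2+2d_{ij}^2)\le C(p_{ij}\log N+1/N).$$

Each row of $(p_{ij})$ sums to one. To bound the sum of column $j$, group the indices into the sets $I_k=\{i:d_{ij}\in[k,k+1)\}$ for $k\in\mathbb Z$. Points in the same group are within distance one of each other. For $i\in I_k$, the denominator of $p_{ij}$ is therefore at least $g(1)|I_k|$, and

$$\sum_ip_{ij}\le\frac1{g(1)}\sum_{k\in\mathbb Z}\ \sup_{[k,k+1]}g\le C .$$

All absolute row and column sums of the Jacobian $J-\mathrm{diag}(J\mathbf 1)$ are thus at most $C\log N$. The operator norm of a matrix is at most the largest of these sums, which proves the second claim. ∎

In the next two lemmas, $z_i=\theta_i+\xi_i$ are i.i.d., where $\xi_i$ is standard normal and independent of $\theta_i$, and $\mathrm E\theta_i^2<\infty$. With $\phi_\nu$ the $\mathcal N(0,\nu)$ density and $\nu=1+h^2$, define

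$$f_h(x)=\mathrm E\,\phi_\nu(x-\theta_1),\qquad m_h(x)=\frac{\mathrm E\,\theta_1\phi_\nu(x-\theta_1)}{f_h(x)}.$$

Setting $h=0$ gives the density $f$ of $z_1$ and the Bayes rule $m$. Note that $f_h=f*\phi_{h^2}$ and $f\le\sqrt\nu\,f_h$. Differentiation under the expectation gives the classical formulas

$$m_h(x)=x+\nu\frac{f_h'(x)}{f_h(x)},\qquad m'(x)=\mathrm{Var}(\theta_1|z_1=x). \tag{B.2}$$

**Lemma B2** (Sampling error). *For every $R>0$,*

$$\mathrm E\sum_i\big(F_i(z)-m_h(z_i)\big)^2\mathbb 1_{\{|z_i|\le R\}}\le CRh^{-3}\log N .$$

*Proof.* Condition on $z_1=x$. Put $X_j=(z_j-x)/h$ and

$$A=\sum_{j\ge2}X_jg(X_j),\qquad B=\sum_{j\ge2}g(X_j),\qquad\lambda=\mathrm EB,\qquad b=\frac{\mathrm EA}{\lambda}.$$

Then $\lambda=(N-1)\sqrt{2\pi}\,hf_h(x)$, and differentiating in $x$ shows that $b=hf_h'(x)/f_h(x)$. Write $a_1=a_1(z/h)=A/(1+B)$. By (2) and (B.2), $F_1(z)-m_h(x)=(\nu/h)(a_1-b)$. Direct expansion gives

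$$(1+\lambda)(a_1-b)=(A-\mathrm EA)-a_1(B-\lambda)-b .$$

Since $g(y)\le1$ and $y^2g(y)\le1$, both $\mathrm{Var}\,A$ and $\mathrm{Var}\,B$ are at most $\lambda$. Lemma B1 gives $a_1^2\le2\log N$, and (B.1) gives $b^2\le2\log(N/\lambda)\le2\log N+2/\lambda$. Consequently,

$$\mathrm E\big((a_1-b)^2\,\big|\,z_1=x\big)\le C\log N\,\frac{\lambda+1+1/\lambda}{(1+\lambda)^2}\le\frac{C\log N}{\lambda}\le\frac{C\log N}{Nhf(x)}.$$

Multiply by $N(\nu/h)^2f(x)$, so that the density cancels, and integrate over $[-R,R]$. The lemma follows by exchangeability. ∎

**Lemma B3** (Relative bias). *If $h\le1/4$ and $h^2\log N\le1$, then*

$$\|m_h(z_1)-m(z_1)\|_2\le Ch^2\log N\,\|m(z_1)\|_2+C/N .$$

*Proof.* Drop the subscript $1$, and write $M=m(z)$, $e=\theta-M$, and $V=m'(z)=\mathrm E(e^2|z)$. Because $e=\mathrm E(\xi|z)-\xi$, every moment of $e$ and $V$ is bounded independently of the prior. Put $L=3\sqrt{\log N}$. By Hölder's inequality and the Gaussian tail bound, any random variable $Y$ satisfies

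$$\|Y\mathbb 1_{\{|\xi|>L\}}\|_2\le C\|Y\|_4/N. \tag{B.3}$$

We first bound the bias in terms of $V$. The ratio $\phi_\nu/\phi_1$ is proportional to $\omega(y)=\exp(h^2y^2/(2\nu))\ge1$, so

$$|m_h(z)-M|=\frac{|\mathrm E(e\,\omega(\xi)|z)|}{\mathrm E(\omega(\xi)|z)}\le|\mathrm E(e\,\omega(\xi)|z)| .$$

The capped function $\omega_L=\min\{\omega,\omega(L)\}$ is Lipschitz with constant at most $h^2L\,\omega(L)\le Ch^2L$. Hence

$$|\mathrm E(e\,\omega_L(\xi)|z)|=|\mathrm{Cov}(\theta,\omega_L(z-\theta)|z)|\le Ch^2LV .$$

The difference $\omega-\omega_L$ lies between $0$ and $\omega$ and vanishes on $[-L,L]$. Also $\|e\,\omega(\xi)\|_4\le C$, since $\mathrm E\,\omega(\xi)^8\le\mathrm E\exp(\xi^2/4)=\sqrt2$. So (B.3) gives

$$\|m_h(z)-M\|_2\le Ch^2L\|V\|_2+C/N. \tag{B.4}$$

We now bound $V$ in terms of $M$. Stein's identity states that $\mathrm E\,\xi\varphi(\xi)=\mathrm E\,\varphi'(\xi)$ for continuously differentiable $\varphi$ with $\mathrm E|\varphi'(\xi)|<\infty$. Apply it, given $\theta$, to $Me^2$ as a function of $\xi$. The derivative is $Ve^2-2MVe$. All terms are integrable, because $M\in L^2$ while $\xi$, $e$, and $V$ have all moments. Using $\mathrm E(e|z)=0$, we obtain

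$$\mathrm E(\xi Me^2)=\mathrm E(Ve^2)-2\,\mathrm E(MVe)=\mathrm EV^2 .$$

On the left side, the event $|\xi|\le L$ contributes at most $L\,\mathrm E(|M|e^2)=L\,\mathrm E(|M|V)$. Cauchy–Schwarz, together with (B.3) for $Y=\xi e^2$ on the complementary event, gives

$$\|V\|_2^2\le L\|M\|_2\|V\|_2+C\|M\|_2/N .$$

If $\|V\|_2>1/N$, dividing by $\|V\|_2$ yields $\|V\|_2\le(L+C)\|M\|_2$. In every case, therefore, $\|V\|_2\le CL\|M\|_2+1/N$. Substituting this into (B.4) completes the proof. ∎
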